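# COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR ADAPTIVE FRACTIONAL DISTRIBUTED OPTIMIZATION WITH DIRECTED SPANNING TREES

Claude

*Autonomous unpublished manuscript*

Peng, Wei, Zhou and Yue state that their nabla fractional algorithm converges at a Mittag–Leffler rate on strongly connected weight-balanced digraphs whenever the global cost is strictly convex. This statement is false, so it cannot be proved at full strength. The iterates can be unbounded, and the rate can fail even when every local cost is strictly convex.

This paper gives a short proof of a corrected theorem. It assumes Lipschitz gradients, a strongly convex global cost, and a gradient gain that is small relative to the edge weights. If the initial coupling gains also satisfy a coercivity condition, then from every initial state the estimates converge at a Mittag–Leffler rate and the gains converge. Without that condition, boundedness and the rate in time average are proved. The same two alternatives are obtained for the companion resource allocation algorithm, under its original convexity condition.

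*Keywords:* distributed optimization, nabla fractional calculus, directed spanning trees, adaptive gains, counterexample

*Classification:* 26A33, 39A30, 90C25, 93C40

## 1. INTRODUCTION

In distributed optimization, agents minimize a sum of private costs by exchanging data with their neighbors. The usual saddle-point dynamics can fail on digraphs [3]. Yue et al. [9, 10, 11] developed coupling gains that adapt along a directed spanning tree (DST), and Peng et al. [6] transferred this design to nabla fractional differences.

The main result of [6], Theorem 3.2, allows any differentiable local costs with a strictly convex sum, any strongly connected weight-balanced digraph, any positive parameters and any initial state. It asserts Mittag–Leffler convergence of the estimates and convergence of the gains.

Fractional adaptive systems are delicate, because a Lyapunov inequality bounds only a fractional integral of the squared error. Passing from such a bound to a limit is studied in [2], and convergence in the mean is obtained in [1]. Convexity and comparison arguments for implicit fractional schemes appear in [5, 7]. These tools are used below, along with the classical high-gain idea of isolating the variables on which the gain does not act [4].

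The contributions are as follows.

i) Theorem 3.2 of [6] is disproved. Convergence fails if local costs may be nonconvex, as [6] intends. The rate fails even if they are all strictly convex.

ii) A corrected theorem is proved for the same update equations, assuming Lipschitz gradients, a strongly convex sum and a small gradient gain. The full conclusion holds for coercive initial gains. This covers the initialization in [6] when the weights are large and the matrix $Q^{\mathrm s}$ of [6] is positive definite. For arbitrary initial gains, the rate holds in time average.

iii) For resource allocation, the hypotheses of [6, Theorem 3.4] give the rate in time average. They give the full conclusion for coercive initial gains.

The proof reduces to one inequality for a single implicit step. It uses no lemma of [6], and it needs no Laplace inversion, Schur complement induction or separate steady-state argument. It does not settle pointwise convergence for non-coercive initial gains.

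Section 2 collects the tools, Section 3 proves the corrected theorems, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1. Notation

There are $N\ge2$ agents, and $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^n$. Graph matrices act blockwise. Write $\mathbf 1z=(z,\dots,z)$, $\operatorname{av}x=\frac1N\sum_i x_i$ and $\Pi x=x-\mathbf 1\operatorname{av}x$. Let $\mathbf 1^\perp$ be the range of $\Pi$. Norms are Euclidean. The initial time is $0$, and $0<\alpha<1$.

### 2.2. Graph theory

The Laplacian is $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. On a strongly connected weight-balanced digraph,
$$\operatorname{av}Lx=0,\qquad \langle x,Lx\rangle=\tfrac12\sum_{i,j}w_{ij}|x_i-x_j|^2 .$$
Hence $L$ is coercive and invertible on $\mathbf 1^\perp$.

Fix a DST with root $1$, and let $\pi(p)$ be the parent of $p\ge2$. Put $w_p=w_{p\pi(p)}$ and
$$(\Xi x)_p=x_{\pi(p)}-x_p,\qquad q_p(e)=\Big\langle e_p-\sum_{j:\,\pi(j)=p}e_j,\ e_p\Big\rangle .$$
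The kernel of $\Xi$ consists of the vectors $\mathbf 1z$.

Let $L^b$ be the Laplacian with weight $b_p\in\mathbb R$ on the tree edge into $p$. Its other weights are fixed: they equal $w_{ij}$ in Section 3.1 and $0$ in Section 3.2. The root row of $L^b$ does not depend on $b$. Define
$$\underline\lambda(b)=\min_{|\Xi x|=1}\langle\Xi x,\Xi L^bx\rangle .$$
For $L^b=L$, this is the smallest eigenvalue of the matrix $Q^{\mathrm s}$ in [6].

### 2.3. Nabla fractional calculus

Write $D={}^{\mathrm C}_0\nabla_k^\alpha$ and $S={}^{\mathrm G}_0\nabla_k^{-\alpha}$. Define coefficients by
$$1-(1-\zeta)^\alpha=\sum_{j\ge1}c_j\zeta^j,\qquad(1-\zeta)^{-\alpha}=\sum_{j\ge0}u_j\zeta^j,\qquad r_k=\sum_{j\ge k}c_j .$$
Then $c_j>0$ and $r_1=u_0=1$. Both $r_k\asymp k^{-\alpha}$ and $u_{k-1}\asymp k^{\alpha-1}$ are decreasing. For $k\ge1$, the definitions of $D$ and $S$ read
$$Dv=v-Mv,\qquad Mv(k)=\sum_{j=1}^{k-1}c_jv(k-j)+r_kv(0),\qquad Sv(k)=\sum_{j=1}^ku_{k-j}v(j).$$
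Multiplying generating functions gives $SDv=v-v(0)$, $DSv=v$ and $Sr=1$, where $Sv(0)=0$.

Since $Mv$ is a convex combination of past values,
$$|Mv|^2\le M|v|^2,\qquad |v|^2-|Mv|^2=2\langle v,Dv\rangle-|Dv|^2. \tag{1}$$
In particular, $D|v|^2\le2\langle v,Dv\rangle$.

For $\mu>0$, the discrete Mittag–Leffler function $E_\mu(k)=\mathcal F_{\alpha,1}(-\mu,k,0)$ of [8] is the solution of
$$(1+\mu)E_\mu=ME_\mu,\qquad E_\mu(0)=1 .$$
By induction it is positive and nonincreasing. Also $(1+\mu)E_\mu(k)\ge r_k$ and $1=E_\mu+\mu SE_\mu\ge\mu ku_{k-1}E_\mu(k)$. Thus $E_\mu(k)\asymp k^{-\alpha}$.

The Mittag–Leffler rate of [6, (18)] therefore means that the squared error is at most $Ck^{-\alpha}$, with $C$ determined by the problem data and the initial state.

### 2.4. Technical lemmas

The first lemma is the mechanism behind the adaptive law of [10].

**Lemma 2.1.** For $e=\Xi x$ and all $b,\phi$,
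$$\langle e,\Xi L^bx\rangle\ge\underline\lambda(\phi)|e|^2+\langle b-\phi,q(e)\rangle .$$
Moreover, $\sup_\phi\underline\lambda(\phi)=\infty$.

*Proof.* Put $\delta=b-\phi$, $\delta_1=0$ and $e_1=0$. Then $(\Xi(L^b-L^\phi)x)_p=\delta_pe_p-\delta_{\pi(p)}e_{\pi(p)}$. Pairing with $e_p$ and summing gives
$$\langle e,\Xi(L^b-L^\phi)x\rangle=\langle\delta,q(e)\rangle,$$
which proves the inequality.

Next take $\phi_p=R(N+1)^{\operatorname{depth}(p)}$ with $R>0$, and put $\phi_1=0$. Since $\langle e_j,e_p\rangle\le\frac1{2N}|e_p|^2+\frac N2|e_j|^2$,
$$\langle\phi,q(e)\rangle\ge\tfrac12\sum_{p\ge2}(\phi_p-N\phi_{\pi(p)})|e_p|^2\ge\tfrac R2|e|^2 .$$
Hence $\underline\lambda(\phi)\ge\underline\lambda(0)+R/2$. □

The next lemma contains all the fractional analysis. Part 1 is a discrete version of the argument in [1].

**Lemma 2.2.** Let $\mu,C_0>0$, and suppose that for all $k\ge1$,
$$(1+2\mu)|\xi|^2+2\langle\beta,D\beta\rangle\le|M\xi|^2,\qquad|D\beta|\le C_0|\xi|^2. \tag{2}$$

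1. The sequences $\xi,\beta$ are bounded, and $\frac1k\sum_{j=1}^k|\xi(j)|^2=O(k^{-\alpha})$.
2. $\limsup_k\,(|\xi|^2+|\beta|^2)\le|\beta(0)|^2$.
3. If $\beta(0)=0$, then $\beta\to0$ and $|\xi(k)|\le Ck^{-\alpha}$, where $C$ depends only on $\alpha,\mu,C_0,|\xi(0)|$.

*Proof.* 1. By (1) and (2), $D(|\xi|^2+|\beta|^2)\le-2\mu|\xi|^2$. Applying $S$ and using that $u$ decreases gives
$$|\xi(k)|^2+|\beta(k)|^2+2\mu u_{k-1}\sum_{j=1}^k|\xi(j)|^2\le|\xi(0)|^2+|\beta(0)|^2 .$$

2. Let $P(k)=|\xi(k)|^2$ for $k\ge1$, but set $P(0)=0$. Splitting the term $r_k\xi(0)$ off $M\xi$ gives
$$|M\xi|^2\le(1+2\mu)MP+C_1r_k^2,\qquad C_1=\big(1+\tfrac1{2\mu}\big)|\xi(0)|^2 .$$
So $V=(1+2\mu)P+|\beta|^2$ satisfies $DV\le C_1r^2$, and therefore $V\le|\beta(0)|^2+C_1S(r^2)$. Since $Sr=1$,
$$S(r^2)(k)\le\sum_{j=1}^Ju_{k-j}+r_J\qquad(k\ge J).$$
Letting $k\to\infty$ and then $J\to\infty$ shows that $S(r^2)\to0$.

3. Now $|\beta|^2\le C_1S(r^2)\to0$. Hence $2C_0|\beta(k)|\le\mu$ beyond some $k_0$ that depends only on the listed quantities. Put $1+\nu=\sqrt{1+\mu}$. For $k>k_0$, (2) gives
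$$(1+\nu)|\xi|\le|M\xi|\le M|\xi| .$$
By part 1, the bound $|\xi(k)|\le|\xi(0)|E_\nu(k)/E_\nu(k_0)$ holds for $k\le k_0$. Since $(1+\nu)E_\nu=ME_\nu$, induction extends it to all $k$. □

The algorithms are implicit, so the existence of solutions also needs proof.

**Lemma 2.3.** Let $T$ be a continuous map on a finite-dimensional Euclidean space, with $\langle X,T(X)\rangle\le\frac12|X|^2$. Then every finite solution segment of $DX=T(X)$ extends to all $k$.

*Proof.* Each step requires a zero of $X-T(X)-Y$, where $Y=MX(k)$ is already known. This field points outward on large spheres, so it has a zero by Brouwer's theorem. □

### 2.5. Problem setup

The consensus problem is to minimize $F(z)=\sum_if_i(z)$ over $z\in\mathbb R^n$. The resource allocation problem is to minimize $\sum_ig_i(x_i)$ subject to $\sum_ix_i=\sum_id_i$. In each problem $x^*$ denotes the minimizer. In the second, $y^*$ denotes the Lagrange multiplier.

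**Assumption 1.** The digraph is strongly connected and weight-balanced.

**Assumption 2.** Each $\nabla f_i$ is $\ell$-Lipschitz, and $F$ is $m$-strongly convex with $m>0$. The $f_i$ may be nonconvex.

**Assumption 3.** The $g_i$ are differentiable and strictly convex, and for some $m>0$ and all $x,x'$,
$$\langle\Xi(x-x'),\Xi(\nabla g(x)-\nabla g(x'))\rangle\ge m|\Xi(x-x')|^2 .$$

Assumptions 1 and 3 are those of [6, Theorem 3.4]. Assumption 2 is stronger than the hypothesis of [6, Theorem 3.2].

## 3. MAIN RESULTS

### 3.1. Distributed consensus optimization problem

Algorithm (21)–(22) of [6] is
$$Dx=-\gamma_1\nabla f(x)-L^bx-Ly,\qquad Dy=L^bx,\qquad Db=\gamma_2\,q(\Xi x). \tag{3}$$
In [6] it starts from $b_p(0)=w_p$. Here any $b(0)$ is allowed. To display the size of the weights, write $L=t\hat L$ with $\hat L$ fixed and $t>0$.

**Theorem 3.1.** Under Assumptions 1 and 2, there is $K>0$, depending only on $\hat L$, the tree, $\ell$ and $m$, with the following property. Let $0<\gamma_1\le t/K$ and $\gamma_2>0$. Then (3) has a solution for every initial state, and every solution satisfies:

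1. If $\underline\lambda(b(0))\ge K$, then $|x(k)-\mathbf 1x^*|\le Ck^{-\alpha}$ and $b(k)\to b(0)$. The constant $C$ is determined by the data and the initial state.
2. For any $b(0)$, the sequences $x$ and $b$ are bounded, and
$$\frac1k\sum_{j=1}^k|x(j)-\mathbf 1x^*|^2=O(k^{-\alpha}),\qquad\limsup_k|x(k)-\mathbf 1x^*|\le\frac{C'}{\sqrt{\gamma_2}},$$
where $C'$ does not depend on $\gamma_2$, $x(0)$ or $y(0)$.

*Proof.* **Coordinates.** Translate so that $x^*=0$. Since $\nabla f(0)\in\mathbf 1^\perp$ lies in the range of $L$, a constant shift of $y$ replaces $\nabla f(x)$ by $h=\nabla f(x)-\nabla f(0)$. Put $\rho=\gamma_1/t$ and
$$z=\operatorname{av}(x+y)-y_1,\qquad\sigma=\Pi(x+y),\qquad e=\Xi x,\qquad\eta=\rho\Pi h+\hat Ly .$$
The triple $(z,\sigma,e)$ is a linear coordinate system for $(x,\Pi y)$, and $x_1=z+\sigma_1$. The gains cancel in $D(x+y)$ and do not occur in $Dy_1$. Hence
$$Dz=-t\big(\rho\operatorname{av}h+(\hat Lx)_1\big),\qquad D\sigma=-t\eta,\qquad De=-t\Xi\eta-\Xi L^bx. \tag{4}$$

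**Three estimates.** In this proof, $0<c\le\frac12$ and $C\ge1$ depend only on $\hat L$, the tree, $\ell$ and $m$. The number $\rho$ is taken small in terms of the same data.

We have $|\hat Lx|\le C|e|$, $|x-\mathbf 1z|\le C(|\sigma|+|e|)$ and $\hat L\sigma=\eta-\rho\Pi h+\hat Lx$. Inverting $\hat L$ on $\mathbf 1^\perp$ gives
$$|\sigma-\hat L^{-1}\eta|\le C(\rho|z|+\rho|\sigma|+|e|),$$
and so, for small $\rho$,
$$|\sigma|\le C(|\eta|+\rho|z|+|e|). \tag{5}$$
Coercivity of $\hat L$ gives $\langle\hat L^{-1}\eta,\eta\rangle\ge c|\eta|^2$. Assumption 2 gives
$$\langle z,\operatorname{av}h\rangle\ge\tfrac mN|z|^2-C|z||x-\mathbf 1z| .$$

For any $\phi$, put $\beta=(b-\phi)/\sqrt{\gamma_2}$, so that $\langle\beta,D\beta\rangle=\langle b-\phi,q(e)\rangle$. For small $\rho$, the bounds above and Lemma 2.1 turn (4) into
$$\begin{aligned}
\langle z,Dz\rangle&\le t\big[-c\rho|z|^2+C|z|(\rho|\eta|+|e|)\big],\\
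\langle\sigma,D\sigma\rangle&\le t\big[-c|\eta|^2+C|\eta|(\rho|z|+|e|)\big],\\
\langle e,De\rangle+\langle\beta,D\beta\rangle&\le-\underline\lambda(\phi)|e|^2+Ct|e||\eta| .
\end{aligned} \tag{6}$$
Fix these $c,C$, put $A=4C^2/c^2$, and require also $\rho\le1/A$.

**Existence.** The estimates (6) hold at every point $X=(z,\sigma,e,\beta)$ when $DX$ is read as the vector field $T(X)$. Since $2C\rho|z||\eta|\le\frac c2(\rho|z|^2+|\eta|^2)$, their sum is nonpositive once $\underline\lambda(\phi)$ is large enough. Lemmas 2.1 and 2.3 therefore give a solution. The remaining coordinate $\operatorname{av}y$ is recovered from $Dy=L^bx$.

**The one-step inequality.** Set
$$\varepsilon=\frac{A\rho}{1+t}\le1,\qquad\xi=(\sqrt\varepsilon\,z,\sigma,e),\qquad Z=\sqrt{\varepsilon\rho t}\,|z|,\qquad G=\sqrt{t(1+t)}\,|\eta| .$$
Then
$$t\rho|z||\eta|=ZG/\sqrt A,\qquad\varepsilon t|z|\le\sqrt A\,Z,\qquad t|\eta|\le G .$$
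Add the lines of (6), weighting the first by $\varepsilon$. Using (1) and $|D\xi|^2\ge t^2|\eta|^2$, we obtain
$$\tfrac12\big(|\xi|^2-|M\xi|^2\big)+\langle\beta,D\beta\rangle\le-c(Z^2+G^2)+cZG+C|e|(\sqrt A\,Z+2G)-\underline\lambda(\phi)|e|^2 .$$

Choose $K\ge C^2(A+4)/c+c/4$, large enough that $\rho\le1/K$ meets the smallness requirements above. If $\underline\lambda(\phi)\ge K$, Young's inequality bounds the right side by $-\frac c4(Z^2+G^2+|e|^2)$. By (5), this is at most $-\mu|\xi|^2$ for some $\mu>0$. Since $q$ is quadratic, both inequalities in (2) hold.

**Conclusion.** The norm $|x|$ is bounded by a multiple of $|\xi|$ that is independent of $\gamma_2$. For part 1, take $\phi=b(0)$ and apply Lemma 2.2(3). For part 2, take any $\phi$ with $\underline\lambda(\phi)\ge K$ and apply Lemma 2.2(1) and (2). □

**Corollary 3.2.** Let Assumptions 1 and 2 hold, and start from $b_p(0)=w_p$. Suppose that
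$$\hat\lambda=\min_{|\Xi x|=1}\langle\Xi x,\Xi\hat Lx\rangle>0,\qquad t\ge K\max(\gamma_1,1/\hat\lambda).$$
Then the full conclusion of [6, Theorem 3.2] holds for all $\gamma_2>0$ and all $x(0),y(0)$.

*Proof.* Here $\underline\lambda(b(0))=t\hat\lambda\ge K$, so Theorem 3.1(1) applies. □

**Remark 1.** With unit weights in $\hat L$, complete graphs have $\hat\lambda=N$. Undirected trees have $\hat L=\Xi^\top\Xi$, so again $\hat\lambda>0$.

The proof in [6] treats this positivity as automatic, but it is not. On the undirected path $1-2-3$ with weights $1$ and $15$,
$$\langle e,\Xi\hat Lx\rangle=2e_2^2-16e_2e_3+30e_3^2,$$
which equals $-2$ at $e=(4,1)$. On every digraph satisfying Assumption 1, however, Lemma 2.1 supplies initial gains to which Theorem 3.1(1) applies.

**Remark 2.** Part 1 bounds the error itself by $Ck^{-\alpha}$, whereas [6] claims this only for its square. On the other hand, $K$ depends on global data, so the tuning is not fully distributed.

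### 3.2. Distributed resource allocation problem

Let $b_p$ be the product of $w_p$ and the adaptive gain of [6], and let $v$ be the auxiliary state. Algorithm (45)–(46) of [6] becomes
$$\begin{aligned}
Dx&=-\kappa_1(\nabla g(x)+y),&Dy&=x-d-L^by-Lv,\\
Dv&=L^by,&Db_p&=\kappa_2w_pq_p(\Xi y),
\end{aligned} \tag{7}$$
where $d=(d_1,\dots,d_N)$.

**Theorem 3.3.** Let Assumptions 1 and 3 hold, and let $\kappa_1,\kappa_2>0$. Then (7) has a solution for every initial state. There is $K>0$, depending only on the weighted graph, the tree, the costs and $\kappa_1$, such that both parts of Theorem 3.1 hold for every solution of (7). In them, $x$, $\mathbf 1x^*$ and $\gamma_2$ are replaced by $(x,y)$, $(x^*,\mathbf 1y^*)$ and $\kappa_2$.

*Proof.* Assumption 3 forces quadratic costs with a common Hessian. To see this, take $x-x'=\mathbf 1s+\delta w$, divide by $\delta$, and let $\delta\downarrow0$. Gradients of differentiable convex functions are continuous and $w$ is arbitrary, so
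$$\Xi\big(\nabla g(x'+\mathbf 1s)-\nabla g(x')\big)=0 .$$
The $x_i'$ vary independently, so $\nabla g_i(x_i'+s)-\nabla g_i(x_i')$ depends only on $s$. It is additive and continuous in $s$, hence equals $\Theta s$ for a matrix $\Theta$. This matrix is the common Hessian, and Assumption 3 gives $\Theta\succeq mI$.

Shift the equilibrium $(x^*,\mathbf 1y^*,v^*)$, where $Lv^*=x^*-d$, to the origin. Put
$$z=\operatorname{av}(y+v)-v_1,\qquad\sigma=\Pi(y+v),\qquad e=\Xi y .$$
Then $y_1=z+\sigma_1$ and $(L^by)_1=0$. Up to linear terms in $e$ with constant coefficients,
$$\begin{aligned}
D\Pi x&=-\kappa_1\Theta\Pi x,&D\sigma&=\Pi x-L\sigma,\\
D\operatorname{av}x&=-\kappa_1(\Theta\operatorname{av}x+z+\sigma_1),&Dz&=\operatorname{av}x .
\end{aligned}$$
This system for $\omega=(\Pi x,\sigma,\operatorname{av}x,z)$ is block triangular. Its diagonal blocks are
$$-\kappa_1\Theta,\qquad-L|_{\mathbf 1^\perp},\qquad\begin{pmatrix}-\kappa_1\Theta&-\kappa_1I\\I&0\end{pmatrix},$$
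and all three are Hurwitz. By Lyapunov's theorem, there is an inner product in which $\langle\omega,D\omega\rangle\le-c|\omega|^2+C|\omega||e|$.

Also $De=-\Xi L^by+O(|\omega|+|e|)$. Put $\xi=(\omega,e)$ and $\beta_p=(b_p-\phi_p)/\sqrt{\kappa_2w_p}$. When $\underline\lambda(\phi)\ge K$ and $K$ is large, Lemma 2.1 gives
$$\langle\xi,D\xi\rangle+\langle\beta,D\beta\rangle\le-c|\omega|^2+C|e|(|\omega|+|e|)-\underline\lambda(\phi)|e|^2\le-\tfrac c2|\xi|^2 .$$
Lemma 2.3 gives existence, and (1) gives (2). Lemma 2.2 finishes the proof as before. □

## 4. COUNTEREXAMPLES

### 4.1. The consensus algorithm

**Example 1 (unbounded iterates).** Take the complete graph on three nodes with all weights $t\in(0,1)$, and any DST rooted at $1$. Let $n=1$, $\gamma_1=t$ and
$$f_1(s)=-\tfrac52s^2,\qquad f_2(s)=f_3(s)=\tfrac32s^2 .$$
Then $F(s)=s^2/2$, so Assumptions 1 and 2 hold, as do the hypotheses of [6, Theorem 3.2]. Put $Y=2y_1-y_2-y_3$. Whatever the gains are, (3) gives
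$$\begin{aligned}
D(x_1-y_1)&=t(x_1+2x_2+2x_3-Y),\\
D(x_2+y_2+x_3+y_3)&=t(-3x_2-3x_3+Y).
\end{aligned}$$
Twice the first equation plus the second is
$$D\theta=t\theta,\qquad\theta=2x_1+x_2+x_3-Y .$$

Choose $\theta(0)=1$. From $(1-t)\theta=M\theta$, induction gives $\theta\ge1$. Hence
$$\theta(k)=1+tS\theta(k)\ge tku_{k-1}\to\infty .$$
If $x$ were bounded, then $Dx_1=t(3x_1+x_2+x_3-Y)$ would be bounded. Then $Y$ and $\theta$ would be bounded too, a contradiction.

Thus **$x$ is unbounded along every solution with $\theta(0)=1$**, for every $\alpha$, $\gamma_2$ and $b(0)$.

Such solutions exist for small $t$. Indeed, in the coordinates $X=(z,\sigma,e,b/\sqrt{\gamma_2})$, equation (4) and Lemma 2.1 with $\phi=0$ give $\langle X,T(X)\rangle\le Ct|X|^2$. So Lemma 2.3 applies.

This disproves [6, Theorem 3.2]. It also shows that the restriction on $\gamma_1/t$ in Theorem 3.1 cannot be dropped.

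**Example 2 (no rate for strictly convex local costs).** Take two agents with weights $t$, and any $t,\gamma_1,\gamma_2>0$. Let
$$f_1'=f_2'=\varphi,\qquad\varphi(s)=\operatorname{sgn}(s)\exp(-1/|s|),\qquad\varphi(0)=0 .$$
This function is bounded, Lipschitz and strictly increasing, and $x^*=0$. Start from $x_1=x_2=1$, $y=0$ and $b=t$.

Suppose that $x_1=x_2$, $y=0$ and $b=t$ before time $k$. At time $k$, (3) gives $b=t+\gamma_2e^2>0$ and
$$\big[1+(t+b)(1+2t)\big]e+\gamma_1\big(\varphi(x_1)-\varphi(x_2)\big)=0,\qquad e=x_1-x_2 .$$
Both terms have the sign of $e$. So $e=0$, and again $y=0$ and $b=t$. The solution is therefore unique, and $s=x_1=x_2$ satisfies
$$s=1-\gamma_1S\varphi(s).$$

If $s(k)=O(k^{-\delta})$ for some $\delta>0$, then $\varphi(s(k))$ is summable. Dominated convergence gives $S\varphi(s)\to0$, so $s\to1$, a contradiction. Hence no power of a Mittag–Leffler function $E_\mu$ bounds the error up to a constant. Strong convexity in Theorem 3.1 cannot be weakened to strict convexity.

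### 4.2. The resource allocation algorithm

**Example 3 (no uniform rate for arbitrary initial gains).** Take two agents with unit weights, $g_i(s)=s^2/2$, $d=0$ and $\kappa_1=\kappa_2=1$. Start at $x=y=v=0$ with $b=-19/2$, as [6, Theorem 3.4] allows.

A solution may rest at this point up to any time $k-1$. Substitution in (7) shows that it may then jump to
$$x=(-\tfrac12,1),\qquad y=(1,-2),\qquad v=(0,\tfrac32),\qquad b=-\tfrac12 .$$
It continues by Lemma 2.3. Since $k$ is arbitrary, no error bound that tends to zero and is determined by the initial state holds for all solutions. Part 1 of Theorem 3.3 therefore needs a condition on $b(0)$.

**Remark 3.** Both convergence proofs in [6] rely on its Lemma 2.7. That lemma infers $X\to0$ from $D(X^2+Y^2)\le-\mu X^2$, and it is false.

Choose $1\le k_1<k_2<\cdots$ with $u_{k_j-k_{j-1}}\le1/j$ for $j\ge2$, and let $X$ be the indicator of these times. Then $S(X^2)\le2$. With $Y=\sqrt{3-X^2-S(X^2)}$ we have $D(X^2+Y^2)=-X^2$, although $X\not\to0$. Lemma 2.2 is a valid substitute.

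## 5. CONCLUSIONS

The main theorem of [6] is false as stated. Its conclusion holds under Lipschitz gradients, a strongly convex sum, a small ratio of gradient gain to edge weight, and coercive initial gains. The proof rests on one inequality for an implicit step, and the same method handles resource allocation.

Without coercive initial gains, this paper proves boundedness, the rate in time average, and an ultimate error of order $\gamma_2^{-1/2}$. Two questions are left open:

- Under Assumptions 1 and 2 with small $\gamma_1/t$, does the initialization $b_p(0)=w_p$ always give pointwise convergence of the estimates and gains?
- Does strict convexity of every local cost give convergence without a rate?

## REFERENCES

[1] N. Aguila-Camacho and M. A. Duarte-Mermoud: Boundedness of the solutions for certain classes of fractional differential equations with application to adaptive systems. ISA Trans. *60* (2016), 82–88.

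[2] J. A. Gallegos, M. A. Duarte-Mermoud, N. Aguila-Camacho, and R. Castro-Linares: On fractional extensions of Barbalat Lemma. Systems Control Lett. *84* (2015), 7–12.

[3] B. Gharesifard and J. Cortés: Distributed continuous-time convex optimization on weight-balanced digraphs. IEEE Trans. Automat. Control *59* (2014), 3, 781–786.

[4] A. Ilchmann: Non-Identifier-Based High-Gain Adaptive Control. Springer, London 1993.

[5] L. Li and J.-G. Liu: A discretization of Caputo derivatives with application to time fractional SDEs and gradient flows. arXiv:1901.03159.

[6] H. Peng, Y. Wei, S. Zhou, and D. Yue: Adaptive fractional distributed optimization algorithm with directed spanning trees. Kybernetika *61* (2025), 3, 377–403.

[7] D. Wang, A. Xiao, and J. Zou: Long-time behavior of numerical solutions to nonlinear fractional ODEs. arXiv:1806.03641.

[8] Y. D. Wei, Y. H. Wei, Y. Q. Chen, and Y. Wang: Mittag–Leffler stability of nabla discrete fractional order dynamic systems. Nonlinear Dynamics *101* (2020), 407–417.

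[9] D. Yue, S. Baldi, J. Cao, and B. De Schutter: Distributed adaptive optimization with weight-balancing. IEEE Trans. Automat. Control *67* (2022), 4, 2068–2075.

[10] D. Yue, S. Baldi, J. Cao, Q. Li, and B. De Schutter: A directed spanning tree adaptive control solution to time-varying formations. IEEE Trans. Control Network Syst. *8* (2021), 2, 690–701.

[11] D. Yue, S. Baldi, J. Cao, Q. Li, and B. De Schutter: Distributed adaptive resource allocation: an uncertain saddle-point dynamics viewpoint. IEEE/CAA J. Automat. Sinica *10* (2023), 12, 2209–2221.
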